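\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\K{\mathcal{K}}
\def\T{\mathcal{T}}
\def\ze{\mathbf{0}}
\def\one{\mathbf{1}}
\def\bb{\mathbf{b}}
\def\dd{\mathbf{d}}
\def\g{\mathbf{g}}
\def\p{\mathbf{p}}
\def\uu{\mathbf{u}}
\def\w{\mathbf{w}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Short Analysis of Decentralized Online Convex Optimization\\ with Compressed Communication}
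\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In decentralized online convex optimization (D-OCO), learners on a network minimize a stream of global losses while talking only to their neighbors. For the case of compressed messages, Zhou, Wang, Yao, Song and Wan (2026) gave regret bounds for two follow-the-regularized-leader algorithms, one with full information and one with bandit feedback. Their proof balances two coupled recursions for the gossip errors, and then imports a regret analysis for each setting. We give a shorter, self-contained proof of both theorems, for the same algorithms and parameters and with smaller constants. It has two lemmas. The first expands the sum of the two gossip errors, in which the cross terms cancel. The second compares each local decision directly with the current global leader, and serves both settings. The only result used without proof is the classical identity behind the one-point gradient estimator.
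\end{abstract}

\section{Introduction}
This paper concerns the analysis of decentralized online convex optimization (D-OCO) when messages must be compressed. There are $n$ learners, placed at the vertices of a graph. In round $t\in[T]$, learner $i$ commits to a point $\y_i(t)$ of a convex set $\K\subseteq\R^d$, gets feedback on its own convex loss $f_{t,i}$, and may send one message to its neighbors. It is charged for the losses of the whole network, so its regret is
\[
R_{T,i}=\sum_{t=1}^T\sum_{j=1}^n f_{t,j}(\y_i(t))-\min_{\x\in\K}\sum_{t=1}^T\sum_{j=1}^n f_{t,j}(\x).
\]
The attainable regret depends on the spectral gap $\rho$ of the network and on the compression ratio $\omega$.

The first guarantees with compression were obtained for variants of online gradient descent \citep{tu,cao,yanga}. \citet{zhou} turned to follow-the-regularized-leader (FTRL), and ran the Choco-Gossip protocol of \citet{choco} on its dual variables. Their full-information algorithm, CD-FTGL, has regret $\tilde O(\omega^{-1/2}\rho^{-1}n\sqrt T)$ for convex losses and $\tilde O(\omega^{-1}\rho^{-2}n\log T)$ for strongly convex losses.\footnote{In $\tilde O(\cdot)$ we suppress constants and powers of $\log n$.} Their bandit algorithm, CD-FTBL, has regret $O(nT^{3/4})$ and $O(nT^{2/3}(\log T)^{1/3})$ in these two cases when $T$ is large. All four rates come from two general bounds, their Theorems 3.8 and 3.12. The proofs of these bounds occupy five appendices, and also rely on inequalities from inside the proofs of \citet{wan22,wan25}.

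\begin{table}[t]
\centering
\small
\caption{The original proof and the present one, step by step.}
\label{tab}
\begin{tabular}{p{0.2\textwidth}p{0.42\textwidth}p{0.28\textwidth}}
\toprule
Step & \citet{zhou} & This paper\\
\midrule
Gossip contraction & Two coupled recursions, two tuned Young inequalities, and a step size chosen to balance them & One identity, \eqref{eq:identity}\\
\midrule
Distance to the leader & Split into two parts, bounded by results of \citet{duchi} and \citet{wan25} & One comparison of optimality conditions, \eqref{eq:compare}\\
\midrule
Regret decomposition & Imported from \citet{wan25} & One telescoping sum, \eqref{eq:telescope}\\
\midrule
Bandit feedback & A second leader sequence, a second stability analysis, and results of \citet{wan22} & The full-information lemma with a larger second moment\\
\bottomrule
\end{tabular}
\end{table}

We show that most of this work can be avoided, for two reasons. First, a step of Choco-Gossip subtracts the \emph{same} matrix from the consensus error $X$ and from the compression residual $V$, and this matrix is a symmetric operator applied to $X-V$. Hence, in the sum of the two squared errors, the first-order term is a difference of squares. The cross terms that the original proof estimates one at a time cancel exactly. Second, the gossip error, the delay and the growth of the regularizer are all perturbations of the gradient of one quadratic function, so a single inequality handles them together. Since that inequality needs only second moments of the gradients, it applies equally to gradient estimates. Table~\ref{tab} compares the two proofs.

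The algorithms are those of \citet{zhou}, and our contribution is the proof. It recovers both of their theorems in full. It also covers every step size up to $\omega/4$, which saves a factor $\rho^{-1}$ in the number of gossip steps per block.

\section{Related work}
We recall the results closest to ours, and say where each ingredient of our proof comes from.

\subsection{The standard D-OCO}
With exact communication, decentralized online gradient descent is due to \citet{yan}, and decentralized FTRL to \citet{hosseini}, following the offline dual averaging method of \citet{duchi}. \citet{wan22} update only once per block of rounds in order to communicate less, also under bandit feedback. \citet{wan25} run accelerated gossip inside each block and obtain nearly optimal regret. Their algorithm is the one that \citet{zhou} adapt to compression.

From these works we keep the idea of a virtual leader that sees the exact average gradients. The other tools in our regret lemma are classical: the quadratic lower models of \citet{hazan}, the be-the-leader induction of \citet{kalai}, and the stability of strongly convex minimization \citep[see][]{mcmahan}. In the bandit setting we use the smoothing of \citet{flaxman}, and the observation that the variance of a block of estimates grows only linearly with its length \citep{garber,wan22}. Apart from Lemma~\ref{lem:fkm}, everything that we need from these tools is proved below.

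\subsection{Compressed communication}
\citet{choco} introduced Choco-Gossip and proved that it contracts at rate $1-\Omega(\omega\rho^2)$, by bounding the consensus error and the compression error separately. \citet{tu}, \citet{cao} and \citet{yanga} combined the protocol with online gradient descent. \citet{zhou} reworked the argument of \citet{choco} to allow an arbitrary initial state, and obtained the same worst-case rate.

The faster rate $1-\Omega(\omega\rho)$ is due to \citet[Theorem 1]{zhang}, and this is the closest result to our Lemma~\ref{lem:gossip}. We claim no novelty for the rate, and a related cancellation may well underlie their result. They use a weighted potential, in which the weight of the consensus error tends to zero as $\omega\to1$. Our lemma is about the plain sum of the two errors, which bounds the consensus error uniformly in $\omega$ and passes directly from one block to the next.

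Most recently, \citet{yangb} obtained nearly optimal full-information regret, $\tilde O(\omega^{-1/2}\rho^{-1/4}n\sqrt T)$ and $\tilde O(\omega^{-1}\rho^{-1/2}n\log T)$ up to logarithms of $\rho^{-1}$. These rates are better than the ones proved here. They hold for a different algorithm, which nests repeated compression in a Chebyshev recursion, and they do not give the theorems on CD-FTGL and CD-FTBL.

\section{Main results}
We list the assumptions, and then state each algorithm with its guarantee. Complete proofs are in the appendix. Norms and inner products are Euclidean for vectors and Frobenius for matrices. We write $\mathcal B^d$ and $\mathcal S^d$ for the unit ball and the unit sphere of $\R^d$.

\subsection{Assumptions}
The hypotheses are those of \citet{zhou}.

\begin{assumption}\label{as:A}
The gossip matrix $A\in\R^{n\times n}$ is symmetric, doubly stochastic and positive semidefinite, and its off-diagonal entries vanish outside the edges of the network. Its spectral gap $\rho=1-\lambda_2(A)$ is positive.
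\end{assumption}
\begin{assumption}\label{as:Q}
There is $\omega\in(0,1]$ such that the compressor $Q$ obeys $\E\|Q(\x)-\x\|^2\le(1-\omega)\|\x\|^2$ for every $\x\in\R^d$.
\end{assumption}
\begin{assumption}\label{as:K}
The set $\K$ is closed and convex, with $r\mathcal B^d\subseteq\K\subseteq R\mathcal B^d$ for some $r,R>0$.
\end{assumption}
\begin{assumption}\label{as:G}
Every $f_{t,i}$ is $G$-Lipschitz on $\K$.
\end{assumption}
\begin{assumption}\label{as:sc}
For some $\alpha\ge0$, every $f_{t,i}$ satisfies $f_{t,i}(\y)\ge f_{t,i}(\x)+\langle\nabla f_{t,i}(\x),\y-\x\rangle+\frac\alpha2\|\y-\x\|^2$ for all $\x,\y\in\K$.
\end{assumption}
\begin{assumption}\label{as:M}
The losses are fixed before the game starts, and $|f_{t,i}|\le M$ on $\K$.
\end{assumption}

\noindent\textbf{Remark.} As in the original analysis, each call to $Q$ uses fresh randomness, and Assumption~\ref{as:G} includes the bound $\|\nabla f_{t,i}\|\le G$. Assumption~\ref{as:M} is used only for bandit feedback. With full information the adversary may be adaptive, and $r\mathcal B^d\subseteq\K$ may be weakened to $\ze\in\K$.

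\subsection{Algorithm for full-information setting}
Learner $i$ holds a dual variable $\z_i$ and a public approximation $\hat\z_i$ of it. Let these vectors be the columns of $Z,\hat Z\in\R^{d\times n}$, and put $W=I-A$. One step of Choco-Gossip with step size $\gamma$ is
\begin{equation}\label{eq:choco}
\hat Z^+=\hat Z+Q(Z-\hat Z),\qquad Z^+=Z-\gamma\hat Z^+W,
\end{equation}
where $Q$ acts on each column.\footnote{\citet{zhou} also store a vector $\mathbf s_i$ and update $\z_i^+=\z_i+\gamma(\mathbf s_i^+-\hat\z_i^+)$. Their initialization and updates keep $\mathbf s_i=\sum_jA_{ij}\hat\z_j$ at all times, so the iterates are exactly those of \eqref{eq:choco}.} A bar denotes an average over the learners, so that $\bar\z=\frac1n\sum_i\z_i$ and $\bar Z=\bar\z\one^\top$. We measure the total error by
\[
\Phi(Z,\hat Z)=\|Z-\bar Z\|^2+\|Z-\hat Z\|^2 .
\]

\begin{lemma}\label{lem:gossip}
Let Assumptions~\ref{as:A} and~\ref{as:Q} hold, and let $0<\gamma\le\omega/4$. From any state $(Z,\hat Z)$, the step \eqref{eq:choco} preserves $\bar\z$ and satisfies $\E\,\Phi(Z^+,\hat Z^+)\le(1-\gamma\rho)\,\Phi(Z,\hat Z)$.
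\end{lemma}

CD-FTGL groups the rounds into blocks $\T_z=\{(z-1)L+1,\dots,zL\}$, where $L$ divides $T$. Given $h>0$, set
\[
\sigma_z=zL\alpha+2h,\qquad \K_\epsilon=(1-\epsilon/r)\K .
\]
CD-FTGL is Algorithm~\ref{alg} with $\epsilon=0$, $K=L$, and
\begin{equation}\label{eq:full}
\y_i(t)=\x_i(z),\qquad \g_i(t)=\nabla f_{t,i}(\x_i(z))\qquad(t\in\T_z).
\end{equation}
Line 5 uses only data from earlier blocks, so its $K\le L$ steps can be spread over the rounds of block $z$.

\begin{algorithm}[t]
\caption{CD-FTGL and CD-FTBL \citep{zhou} in a common form}
\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\alpha,h,L,K,\gamma,\epsilon$
\STATE $Z(1)=\hat Z(1)=0$, and $\x_i(1)=\ze$ for all $i$
\FOR{$z=1,\dots,T/L$, at every learner $i$}
\STATE For $t\in\T_z$, play $\y_i(t)$ and form $\g_i(t)$, by \eqref{eq:full} or by \eqref{eq:bandit}
\STATE If $z\ge2$, get $(Z(z),\hat Z(z))$ by $K$ steps of \eqref{eq:choco} from $(Z(z-1)+D(z-1),\hat Z(z-1))$
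\STATE $\bb_i(z)=\sum_{t\in\T_z}\g_i(t)$, and column $i$ of $D(z)$ is $\dd_i(z)=\bb_i(z)-L\alpha\x_i(z)$
\STATE $\x_i(z+1)=\argmin_{\x\in\K_\epsilon}\langle\z_i(z),\x\rangle+\frac{\sigma_{z-1}}2\|\x\|^2$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Our only requirement on the gossip parameters is
\begin{equation}\label{eq:param}
0<\gamma\le\frac\omega4,\qquad L\ge K\ge\frac{2\ln(n+2)}{\gamma\rho}.
\end{equation}
\citet{zhou} take $L\ge K$ and
\begin{equation}\label{eq:orig}
\gamma=\frac{\rho\omega}{2(1-\omega)(\rho+2)\beta^2+16\rho-8\rho\omega+\rho^2},\qquad K=\left\lceil\frac{2\ln(n+2)}{\gamma\rho}\right\rceil,
\end{equation}
where $\beta$ is the spectral norm of $W$. The denominator of this $\gamma$ is at least $8\rho$, so their choice satisfies \eqref{eq:param}.

\begin{theorem}\label{thm:full}
Let Assumptions~\ref{as:A}--\ref{as:sc} and condition \eqref{eq:param} hold. Then every learner $i$ of CD-FTGL has
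\[
\E[R_{T,i}]\le nhR^2+\sum_{z=1}^{T/L}\frac{3nL^2G(3G+5\alpha R)}{zL\alpha+2h}.
\]
\end{theorem}

Two choices of $h$ give the convex and the strongly convex rates.

\begin{corollary}\label{cor:c}
In Theorem~\ref{thm:full}, if $\alpha=0$ and $h=3\sqrt{LT}G/R$, then $\E[R_{T,i}]\le\frac92nGR\sqrt{LT}$.
\end{corollary}
\begin{corollary}\label{cor:sc}
In Theorem~\ref{thm:full}, if $\alpha>0$ and $h=\alpha L$, then
\[
\E[R_{T,i}]\le n\alpha R^2L+\frac{3nG(3G+5\alpha R)L}{\alpha}\ln\Big(1+\frac T{2L}\Big).
\]
\end{corollary}

\noindent\textbf{Remark.} First, Theorem 3.8 of \citet{zhou} states, for the parameters \eqref{eq:orig}, that
\[
\E[R_{T,i}]\le nhR^2+\sum_{z=2}^{T/L}\frac{6nL^2G(G+\alpha R)}{(z-2)L\alpha+2h}+\sum_{z=1}^{T/L}\frac{12nL^2G(G+2\alpha R)}{zL\alpha+2h}.
\]
Since $3(3G+5\alpha R)\le12(G+2\alpha R)$, Theorem~\ref{thm:full} implies this bound even with its first sum deleted. Second, \eqref{eq:param} also admits $\gamma=\omega/4$ and $L=\lceil8\ln(n+2)/(\omega\rho)\rceil$. The corollaries then give $\tilde O(\omega^{-1/2}\rho^{-1/2}n\sqrt T)$ and $\tilde O(\omega^{-1}\rho^{-1}n\log T)$.

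\subsection{Algorithm for bandit setting}
A bandit learner sees only the number $f_{t,i}(\y_i(t))$. The following identity turns this number into a gradient estimate.

\begin{lemma}[\citealp{flaxman}]\label{lem:fkm}
Let $f:\R^d\to\R$ be Lipschitz and let $\epsilon>0$. Then $\hat f(\x)=\E_{\uu\sim\mathcal B^d}[f(\x+\epsilon\uu)]$ is differentiable, and $\nabla\hat f(\x)=\E_{\uu\sim\mathcal S^d}[\frac d\epsilon f(\x+\epsilon\uu)\uu]$. Both distributions are uniform.
\end{lemma}

CD-FTBL is Algorithm~\ref{alg} with $0<\epsilon<r$ and
\begin{equation}\label{eq:bandit}
\y_i(t)=\x_i(z)+\epsilon\uu_i(t),\qquad \g_i(t)=\frac d\epsilon f_{t,i}(\y_i(t))\,\uu_i(t)\qquad(t\in\T_z),
\end{equation}
where the $\uu_i(t)$ are independent and uniform on $\mathcal S^d$. These plays are feasible, because $\K_\epsilon+\epsilon\mathcal B^d\subseteq(1-\epsilon/r)\K+(\epsilon/r)\K=\K$.

\begin{theorem}\label{thm:bandit}
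Let Assumptions~\ref{as:A}--\ref{as:M} and condition \eqref{eq:param} hold, and put $\Gamma=(Ld^2M^2/\epsilon^2+L^2G^2)^{1/2}$. Then every learner $i$ of CD-FTBL has
\[
\E[R_{T,i}]\le nhR^2+\Big(2+\frac Rr\Big)\epsilon nGT+\sum_{z=1}^{T/L}\frac{n(\Gamma+2LG)(3\Gamma+5\alpha LR)}{zL\alpha+2h}.
\]
\end{theorem}

In the next two statements, $c$ is a constant that makes $\epsilon<r$, and $O(\cdot)$ hides the dependence on $c,d,G,M,R,r,\alpha$. As in the original, we ignore the rounding of $L$.

\begin{corollary}\label{cor:bc}
In Theorem~\ref{thm:bandit}, let $\alpha=0$, $L=\max\{K,\sqrt T\}$, $h=\sqrt{dLT}M/R$ and $\epsilon=c\sqrt d\,T^{-1/4}$. Then $\E[R_{T,i}]=O(nT^{3/4}+n\sqrt{KT})$.
\end{corollary}
\begin{corollary}\label{cor:bsc}
In Theorem~\ref{thm:bandit}, let $\alpha>0$, $L=\max\{K,(T/\ln T)^{2/3}\}$, $h=\alpha L$ and $\epsilon=cd^{2/3}(T/\ln T)^{-1/3}$. Then $\E[R_{T,i}]=O(nT^{2/3}(\ln T)^{1/3}+nK\ln T)$.
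\end{corollary}

\noindent\textbf{Remark.} First, Theorem 3.12 of \citet{zhou} bounds the same regret, for the parameters \eqref{eq:orig}, by
\[
nhR^2+\Big(3+\frac Rr\Big)\epsilon nGT+\sum_{z=1}^{T/L}\Big(\frac{2nB_1^2}{\sigma_z}+\frac{6nLGB_1}{\sigma_{z-1}}\Big)+\sum_{z=2}^{T/L}\frac{6nLGB_2}{\sigma_{z-2}},
\]
where $B_1=2\sqrt LdM/\epsilon+2LG+3\alpha LR$ and $B_2=(2\Gamma^2+2\alpha^2L^2R^2)^{1/2}$. We have $2\Gamma+3\alpha LR\le B_1$, and hence
\[
(\Gamma+2LG)(3\Gamma+5\alpha LR)\le(B_1/2+2LG)\cdot2B_1=B_1^2+4LGB_1 .
\]
As $\sigma_z\ge\sigma_{z-1}$, Theorem~\ref{thm:bandit} implies their bound even with its last sum deleted. Second, the algorithm communicates in at most $TK/L$ rounds. With $\gamma=\omega/4$ and the least admissible $K$, this number is $\tilde O(\omega^{-1}\rho^{-1}\sqrt T)$ in Corollary~\ref{cor:bc} and $\tilde O(\omega^{-1}\rho^{-1}T^{1/3}(\log T)^{2/3})$ in Corollary~\ref{cor:bsc}. The parameters \eqref{eq:orig} give the original counts, with $\rho^{-2}$ in place of $\rho^{-1}$.

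\section{Conclusion and future work}
The guarantees of CD-FTGL and CD-FTBL follow from one identity for Choco-Gossip and one regret lemma that does not depend on the type of feedback. The proof still needs blocks: the $K$ gossip steps absorb the factor $\sqrt n$ that is lost when the error of one learner is bounded by the error of the whole network. We therefore leave open the question of \citet{zhou} whether $L=1$ suffices.

\appendix

\section{Proof of Theorem~\ref{thm:full}}
For either type of feedback, define the quadratic models and the surrogate regret
\[
q_{z,j}(\x)=\langle\bb_j(z),\x-\x_j(z)\rangle+\frac{L\alpha}2\|\x-\x_j(z)\|^2,\qquad
S_i(\x)=\sum_{z,j}\Big(LG\|\x_i(z)-\x_j(z)\|-q_{z,j}(\x)\Big),
\]
where the sum runs over $z\in[T/L]$ and $j\in[n]$. Both theorems rest on the next lemma, which is proved in Appendix~\ref{app:main}.

\begin{lemma}\label{lem:main}
Let Assumptions~\ref{as:A}--\ref{as:K} and condition \eqref{eq:param} hold. Suppose that, for some $\Gamma\ge0$, Algorithm~\ref{alg} has $\E\|\bb_j(z)\|^2\le\Gamma^2$ for all $j$ and $z$. Then
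\[
\E\Big[\max_{\x\in\K_\epsilon}S_i(\x)\Big]\le nhR^2+\sum_{z=1}^{T/L}\frac{n(\Gamma+2LG)(3\Gamma+5\alpha LR)}{\sigma_z}.
\]
\end{lemma}

Under \eqref{eq:full}, the Lipschitz property and then strong convexity give, for every $\x\in\K$,
\begin{align*}
\sum_{t\in\T_z}\big(f_{t,j}(\x_i(z))-f_{t,j}(\x)\big)
&\le LG\|\x_i(z)-\x_j(z)\|+\sum_{t\in\T_z}\big(f_{t,j}(\x_j(z))-f_{t,j}(\x)\big)\\
&\le LG\|\x_i(z)-\x_j(z)\|-q_{z,j}(\x).
\end{align*}
Thus $R_{T,i}\le\max_{\x\in\K}S_i(\x)$ on every sample path. Since $\|\bb_j(z)\|\le LG$, the theorem is Lemma~\ref{lem:main} with $\Gamma=LG$. \qed

\section{Proof of Theorem~\ref{thm:bandit}}
Extend each $f_{t,j}$ to a $G$-Lipschitz function on $\R^d$ by composing it with the projection onto $\K$, and define $\hat f_{t,j}$ as in Lemma~\ref{lem:fkm}. Being an average of translates of $f_{t,j}$, this function is $G$-Lipschitz on $\R^d$ and $\alpha$-strongly convex on $\K_\epsilon$. On $\K_\epsilon$, Jensen's inequality and the Lipschitz property give $f_{t,j}\le\hat f_{t,j}\le f_{t,j}+\epsilon G$.

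Let $\x^*$ minimize the total loss over $\K$, and put $\tilde\x=(1-\epsilon/r)\x^*\in\K_\epsilon$. This point is deterministic by Assumption~\ref{as:M}. For $t\in\T_z$ we have
\begin{equation}\label{eq:smooth}
\begin{aligned}
f_{t,j}(\y_i(t))&\le\hat f_{t,j}(\x_j(z))+G\|\x_i(z)-\x_j(z)\|+\epsilon G,\\
f_{t,j}(\x^*)&\ge\hat f_{t,j}(\tilde\x)-\epsilon G-\epsilon GR/r .
\end{aligned}
\end{equation}
Condition on the history before block $z$, which determines $\x_j(z)$. The vectors $\g_j(t)$, $t\in\T_z$, are then independent and have norm at most $dM/\epsilon$. By Lemma~\ref{lem:fkm} their means are $\nabla\hat f_{t,j}(\x_j(z))$, of norm at most $G$. Adding the variance and the squared mean of their sum gives the first inequality below, and strong convexity of $\hat f_{t,j}$ gives the second:
\[
\E\|\bb_j(z)\|^2\le\frac{Ld^2M^2}{\epsilon^2}+L^2G^2=\Gamma^2,\qquad
\E\sum_{t\in\T_z}\big(\hat f_{t,j}(\x_j(z))-\hat f_{t,j}(\tilde\x)\big)\le-\E\,q_{z,j}(\tilde\x).
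\]
The second inequality and \eqref{eq:smooth} yield $\E[R_{T,i}]\le\E[S_i(\tilde\x)]+(2+R/r)\epsilon nGT$. The first lets us bound $\E[S_i(\tilde\x)]$ by Lemma~\ref{lem:main}. \qed

\section{Proof of Lemma~\ref{lem:gossip}}
By Assumption~\ref{as:A}, $W$ is symmetric, $W\one=\ze$, and the eigenvalues of $W$ on $\one^\perp$ lie in $[\rho,1]$. Write $\|Y\|_W^2=\langle Y,YW\rangle$, and put
\[
X=Z-\bar Z,\qquad V=Z-\hat Z^+,\qquad U=\gamma\hat Z^+W=\gamma(X-V)W,
\]
where the last equality holds because $\bar ZW=0$. We have $Z^+=Z-U$ and $U\one=\ze$. So the average is preserved, and the two new errors are $X-U$ and $V-U$. By the symmetry of $W$, $\langle X+V,U\rangle=\gamma\|X\|_W^2-\gamma\|V\|_W^2$. Therefore
\begin{equation}\label{eq:identity}
\Phi(Z^+,\hat Z^+)=\|X-U\|^2+\|V-U\|^2=\|X\|^2+\|V\|^2-2\gamma\|X\|_W^2+2\gamma\|V\|_W^2+2\|U\|^2 .
\end{equation}
Since $W^2\preceq W$ and $\gamma\le1/4$, we have $2\|U\|^2\le2\gamma^2\|X-V\|_W^2\le\gamma\|X\|_W^2+\gamma\|V\|_W^2$. Moreover $\|V\|_W^2\le\|V\|^2$, and $\|X\|_W^2\ge\rho\|X\|^2$ because $X\one=\ze$. Hence
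\[
\Phi(Z^+,\hat Z^+)\le(1-\gamma\rho)\|X\|^2+(1+3\gamma)\|V\|^2 .
\]
Finally, $\E\|V\|^2\le(1-\omega)\|Z-\hat Z\|^2$ by Assumption~\ref{as:Q}, and $(1+3\gamma)(1-\omega)\le1+3\gamma-\omega\le1-\gamma\le1-\gamma\rho$. \qed

\section{Proof of Lemma~\ref{lem:main}}\label{app:main}
We use the norm $\rms{\xi}=(\E\|\xi\|^2)^{1/2}$. With $C=\Gamma+\alpha LR$, the hypothesis gives $\rms{\dd_j(z)}\le C$, and thus also $\rms{\bar\dd(z)}\le C$.

\paragraph{Step 1: The dual variables stay close to their average.}
Gossip preserves averages, so $\bar\z(z)=\sum_{\tau=1}^{z-1}\bar\dd(\tau)$. Let $N_z=(\E\,\Phi(Z(z),\hat Z(z)))^{1/2}$. Note that $\sqrt\Phi$ is a seminorm and that $\Phi(D,0)\le2\|D\|^2$. We have $N_1=0$. If $N_{z-1}\le C$, then Lemma~\ref{lem:gossip}, the triangle inequality and \eqref{eq:param} give
\[
N_z\le(1-\gamma\rho)^{K/2}\big(N_{z-1}+\sqrt{2n}\,C\big)\le\frac{1+\sqrt{2n}}{n+2}\,C\le C .
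\]
By induction, $\rms{\z_j(z)-\bar\z(z)}\le N_z\le C$ for all $j$ and $z$.

\paragraph{Step 2: The decisions stay close to the leader.}
For $z\ge0$, let the leader $\w_z$ be the minimizer over $\K_\epsilon$ of
\[
F_z(\x)=h\|\x\|^2+\frac1n\sum_{\tau=1}^z\sum_{j=1}^nq_{\tau,j}(\x),\qquad\text{whose gradient is}\quad\nabla F_z(\x)=\sum_{\tau=1}^z\bar\dd(\tau)+\sigma_z\x .
\]
Fix $j$ and $z\ge1$, and write $\x=\x_j(z)$ and $\Delta_j(z)=\|\x-\w_z\|$. By line 7 of Algorithm~\ref{alg}, $\x$ minimizes over $\K_\epsilon$ a function whose gradient at $\x$ is $\p=\z_j(z-1)+\sigma_{z-2}\x$. This also holds for $z=1$ if we set $\z_j(0)=\dd_j(0)=\ze$ and $\sigma_{-1}=\sigma_0$. The optimality conditions $\langle\p,\x-\w_z\rangle\le0\le\langle\nabla F_z(\w_z),\x-\w_z\rangle$ give
\begin{equation}\label{eq:compare}
\sigma_z\Delta_j(z)^2=\langle\nabla F_z(\x)-\nabla F_z(\w_z),\x-\w_z\rangle\le\langle\nabla F_z(\x)-\p,\x-\w_z\rangle ,
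\end{equation}
so $\sigma_z\Delta_j(z)\le\|\nabla F_z(\x)-\p\|$. Now
\[
\nabla F_z(\x)-\p=\big(\bar\z(z-1)-\z_j(z-1)\big)+\bar\dd(z-1)+\bar\dd(z)+(\sigma_z-\sigma_{z-2})\x .
\]
Each of the first three terms has rms norm at most $C$, and the last has norm at most $2\alpha LR$. Hence
\begin{equation}\label{eq:distance}
\rms{\Delta_j(z)}\le\frac{3\Gamma+5\alpha LR}{\sigma_z}.
\end{equation}

\paragraph{Step 3: Telescoping.}
We have $F_{z-1}(\w_z)\ge F_{z-1}(\w_{z-1})$ and $q_{z,j}(\w_z)\ge-\|\bb_j(z)\|\Delta_j(z)$. Therefore
\begin{equation}\label{eq:telescope}
nF_z(\w_z)-nF_{z-1}(\w_{z-1})\ge-\sum_{j=1}^n\|\bb_j(z)\|\Delta_j(z).
\end{equation}
Sum this over $z$ and use $F_0(\w_0)=0$. For every $\x\in\K_\epsilon$ we obtain
\[
-\sum_{z,j}q_{z,j}(\x)=nh\|\x\|^2-nF_{T/L}(\x)\le nhR^2-nF_{T/L}(\w_{T/L})\le nhR^2+\sum_{z,j}\|\bb_j(z)\|\Delta_j(z).
\]
Since $\|\x_i(z)-\x_j(z)\|\le\Delta_i(z)+\Delta_j(z)$, it follows that
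\[
\max_{\x\in\K_\epsilon}S_i(\x)\le nhR^2+\sum_{z,j}\Big(\|\bb_j(z)\|\Delta_j(z)+LG\Delta_i(z)+LG\Delta_j(z)\Big).
\]
By the Cauchy--Schwarz inequality and \eqref{eq:distance}, each summand has expectation at most $(\Gamma+2LG)(3\Gamma+5\alpha LR)/\sigma_z$. \qed

\section{Proof of Corollaries~\ref{cor:c}, \ref{cor:sc}, \ref{cor:bc} and~\ref{cor:bsc}}
Let $H=L^2\sum_{z=1}^{T/L}\sigma_z^{-1}$. The bound of Theorem~\ref{thm:full} equals $nhR^2+3nG(3G+5\alpha R)H$. In both bandit corollaries $\epsilon^{-2}=O(L)$, so $\Gamma=O(L)$, and the bound of Theorem~\ref{thm:bandit} is $O(n(h+\epsilon T+H))$.

\paragraph{Convex case.}
Here $H=LT/(2h)$. With $h=3\sqrt{LT}G/R$, the first bound is $(3+\frac32)nGR\sqrt{LT}$, which is Corollary~\ref{cor:c}. In Corollary~\ref{cor:bc}, we have $\epsilon T=O(T^{3/4})$ and $h+H=O(\sqrt{LT})$, while $\sqrt{LT}\le T^{3/4}+\sqrt{KT}$.

\paragraph{Strongly convex case.}
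Here $h=\alpha L$, so $H=\frac L\alpha\sum_{z=1}^{T/L}\frac1{z+2}\le\frac L\alpha\ln(1+\frac T{2L})$, which gives Corollary~\ref{cor:sc}. In Corollary~\ref{cor:bsc}, we have $\epsilon T=O(T^{2/3}(\ln T)^{1/3})$ and $h+H=O(L\ln T)$, while $L\ln T\le T^{2/3}(\ln T)^{1/3}+K\ln T$. \qed

\end{document}
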